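\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\cE{\mathcal{E}}
\newcommand\cL{\mathcal{L}}
\newcommand\cN{\mathcal{N}}
\newcommand\tO{\widetilde O}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{A diverging diffusion constant for the condensed\\ multi-speed exclusion process on a ring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study time averages of the flow in the multi-speed exclusion process of Furtlehner and Lasgouttes, a ring of $L$ queues whose service rates are redrawn at each busy period. For their power-law speed distributions with exponent $\alpha>2$, and at any supercritical density, the rescaled speed of the jam converges in the steady state, on the time scale $L^\alpha$, to an explicit jump process. As a consequence, the diffusion constant of the current diverges like $L^{\alpha-2}$, whereas it tends to zero for the usual exclusion process. We also obtain a lower bound of order $L^\alpha$ on the mixing time. Its constant is exact once a set of initial states of superpolynomially small probability is discarded. For general bounded speed distributions with a positive minimal speed and a finite critical density, the supercritical diffusion constant is subexponential in $L$, and no better bound holds.
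\end{abstract}

\section{Time averages in a multi-speed exclusion process}

Exclusion processes are convenient models of one-lane traffic because their steady states can often be written down. The flow recorded by a loop detector, however, is a time average, and its precision depends on the dynamics. The relevant quantity is the diffusion constant of the current, that is, the growth rate of the variance of the number of vehicles counted. For the totally asymmetric simple exclusion process (\textsc{tasep}) on a ring of size $L$ at fixed density, this constant is of order $L^{-1/2}$~\cite{DEM}.

Furtlehner and Lasgouttes~\cite{FL} introduced a variant in which vehicles change speed. A vehicle hops to the next site, if it is empty, at a rate called its speed. If it lands just behind another vehicle, it takes the speed of that vehicle. Otherwise it draws a new speed from a distribution $F$. They found that the steady state has a product form, and that a macroscopic jam appears above a critical density when low speeds are rare. Their fundamental diagram is computed from space averages, whose fluctuations they observe to be of order $L^{-1/2}$. Both~\cite{FL} and its sequel~\cite{FLS} assume that space averages can stand for time averages.

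We determine how far this assumption can be pushed. On a given ring the two averages have the same mean. However, a jam keeps its speed throughout its life and imposes it on the whole road, so a detector has to wait for many jams to replace one another. We compute the law of these replacements and the resulting fluctuations.

\section{Tandem queue formulation}\label{sec:model}

As in~\cite{FL}, each of the $L$ empty sites is a queue, whose clients are the vehicles lined up behind it. There are $N$ clients in all. Queue $i\in\mathbb Z/L\mathbb Z$ holds $X_i$ clients and, when $X_i>0$, sends one to queue $i+1$ at rate $R_i$. The speed $R_i$ is drawn from $F$ when a client enters the empty queue, and is kept until the end of that busy period. We write $\eta=(X_i,R_i)_i$ for a configuration and $P_t$ for the transition kernel.

Throughout, $F$ is supported in $[1,r]$, its support contains $1$, and $\int(\mu-1)^{-2}F(d\mu)<\infty$. Taking the minimal speed equal to $1$ only fixes the unit of time. It is convenient to give an empty queue an independent dummy speed of law $F$, on which no observable depends. An isolated queue with Poisson arrivals of rate $1$ is then reversible for
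\[
\pi(x,d\mu)=\frac1G\,\mu^{-x}F(d\mu),\quad x\ge0,\qquad G=\int\frac{\mu}{\mu-1}\,F(d\mu).
\]
We denote by $\pi(x)$ the law of the length and by $\rho_c$ its mean, which is finite. The steady state $\nu$ of the ring is $\pi^{\otimes L}$ conditioned on $\sum_iX_i=N$~\cite{FL,Kelly}. The probability of this condition is denoted by $Z$. We work in the condensed phase,
\[
L\to\infty,\qquad N/L\to\rho\in(\rho_c,\infty),\qquad M=N-\rho_cL.
\]

Let $D_i(s,t]$ be the number of departures from queue $i$ during $(s,t]$, and $D_i(t)=D_i(0,t]$. The diffusion constant is
\[
\Delta=\lim_{t\to\infty}t^{-1}\Var_\nu D_0(t).
\]
The limit exists by Lemma~\ref{lem:gap} below. Since $|D_i-D_0|\le N$, a detector at a fixed point of the road counts $(1-d)D_0(t)+O(N)$ vehicles, where $d=N/(N+L)$. Its diffusion constant is therefore $(1-d)^2\Delta$.

We use the following construction. Each queue has a \emph{clock}, a unit Poisson process on $\mathbb R_+\times[0,r]$, and $S_i^\mu(s,t]$ counts its points in $(s,t]\times[0,\mu]$. A nonempty queue of speed $\mu$ serves a client at each of these points. Every point also bears an independent speed of law $F$. The client that it moves \emph{carries} this speed to the next queue, which adopts it if it is empty.

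As long as a given queue stays nonempty with speed $\mu$, the other $L-1$ queues form an \emph{open line} fed by a Poisson process of rate $\mu$. Let $\QQ$ be the law of the open line with input rate $1$ and initial law $\pi^{\otimes(L-1)}$. By reversibility, the output of a stationary queue is again Poisson (Burke's theorem, see~\cite{Kelly}). Thus, under $\QQ$, every $D_i$ is a Poisson process of rate $1$ and every queue is a stationary copy of the isolated one.

\section{The speed of the jam}\label{sec:results}

The queue lengths under $\nu$ are distributed as in a condensing zero-range process, whose statics are well understood~\cite{GSS,AL}. For such processes, Godr\`eche and Luck~\cite{GL} argued that the condensate moves by losing a competition with a second one. They predicted the time scale $L^\alpha$ in the asymmetric case when $\pi(x)\asymp x^{-\alpha}$. The effect of these moves on the current was studied non-rigorously in~\cite{GBM}. The motion of the condensate was established on a fixed number of sites in~\cite{BL,Landim,Seo}. In the thermodynamic limit it was established in~\cite{AGL}, for symmetric jumps and $\alpha>20$.

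In those models the rate of the condensate is a function of its size. Here it is a separate slow variable. We analyze it in the thermodynamic limit, with totally asymmetric jumps, for the distributions proposed in~\cite{FL} and in their whole condensation range:
\begin{equation}\label{eq:F}
F(d\mu)=a\,(\mu-1)^{\alpha-1}d\mu\quad\text{on }[1,r],\qquad a=\alpha(r-1)^{-\alpha},\qquad\alpha>2.
\end{equation}
The time scale is
\[
T=\frac{G\,M^{\alpha+1}}{aL}\asymp L^\alpha.
\]

Let $U$ be the Markov process on $(0,\infty)$ which jumps from $u$ to $dv$ at rate
\begin{equation}\label{eq:K}
K(u,v)\,v^{\alpha-1}dv,\qquad K(u,v)=\frac{v-u}{e^{v-u}-1}.
\end{equation}
Its total jump rate $q(u)$ is continuous and $O((1+u)^{\alpha+1})$. Its mean drift is at most $C(1+u)^{\alpha-1}-cu^{\alpha+2}$, which is bounded above, so it does not explode. Since $e^{-u}K(u,v)$ is symmetric, $U$ is reversible for the Gamma law $\gamma(du)=u^{\alpha-1}e^{-u}du/\Gamma(\alpha)$.

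Moreover $K(u,v)\ge K(0,v)$. Whatever its state, $U$ is thus redrawn from a fixed law at rate
\[
q_0=\int_0^\infty\frac{v^\alpha\,dv}{e^v-1}=\Gamma(\alpha+1)\,\zeta(\alpha+1).
\]
Its total variation distance to $\gamma$ at time $s$ is at most $e^{-q_0s}$. By the spectral theorem, its stationary covariance $\mathcal C(s)$ is continuous, positive, decreasing and at most $\alpha e^{-q_0s}$. Hence
\[
\sigma_\alpha^2=2\int_0^\infty\mathcal C(s)\,ds\in(0,2\alpha/q_0].
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:F} and $\rho>\rho_c$, and start the ring from $\nu$.
\begin{enumerate}
\item[(i)] Let $R_*(t)$ be the speed of the longest queue, with ties broken arbitrarily. The finite-dimensional laws of $\bigl(M(R_*(sT)-1)\bigr)_{s\ge0}$ converge to those of the stationary process $U$.
\item[(ii)] If $L^2\ll t\ll L^\alpha$, then $M\bigl(D_0(t)/t-1\bigr)$ converges in law to $\gamma$.
\item[(iii)] The diffusion constant satisfies
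\[
\Delta\sim\sigma_\alpha^2\,\frac{T}{M^2}\sim\frac{G\sigma_\alpha^2}{a}\,(\rho-\rho_c)^{\alpha-1}L^{\alpha-2}.
\]
\end{enumerate}
\end{theorem}

By (ii), lengthening the measurement does not reduce its scatter anywhere between the times $L^2$ and $L^\alpha$. The next result gives the time needed to reach the steady state. We write $\|\cdot\|$ for the total variation distance, with values in $[0,1]$.

\begin{theorem}\label{thm:mix}
Assume \eqref{eq:F} and $\rho>\rho_c$. There are sets $\Omega_L$ of configurations, with $\nu(\Omega_L^c)=O(L^{-k})$ for every $k$, such that for every $s>0$
\[
\sup_{\eta\in\Omega_L}\|P_{sT}(\eta,\cdot)-\nu\|\longrightarrow e^{-q_0s}.
\]
In particular, the worst-case mixing time at precision $\varepsilon\in(0,1)$ is at least $(1-o(1))\,T\log(1/\varepsilon)/q_0$.
\end{theorem}

Finally, we determine how large $\Delta$ can be made by the choice of $F$.

\begin{theorem}\label{thm:general}
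For every $F$ as in Section~\ref{sec:model} and every $\rho>\rho_c$, one has $\Delta\le e^{o(L)}$. Conversely, for every positive sequence $b_L=o(L)$ there is such an $F$ with the following property: for every $\rho>\rho_c$, one has $\Delta\ge e^{b_L}$ along some sequence of rings with $L\to\infty$ and $N/L\to\rho$.
\end{theorem}

The proof of the first two theorems has the same three stages as in~\cite{BL,AGL}: a uniform bound on the rate at which a jam is replaced, loss of memory between replacements, and the computation of the mean rate. We carry them out with queueing arguments in the open line behind the jam, and no capacity estimate is needed. We assume \eqref{eq:F} in Sections~\ref{sec:typical}--\ref{sec:relax}, except in Lemma~\ref{lem:gap}.

\section{Typical configurations and trajectories}\label{sec:typical}

A quantity is \emph{negligible} if it is $O(L^{-k})$ for every $k$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. All the counts used below are bounded by a number of clock points with polynomially bounded moments, so negligible events contribute negligibly to their moments.

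Let $\ell=\log^2L$. We write $x\lesssim y$, or $x=\tO(y)$, when $|x|\le\ell^Cy$ for some constant $C$ and all large $L$. With $\omega=L^{(\alpha-2)/(20\alpha)}$, we use the scales
\[
m=L\omega^{-3},\qquad n=\lfloor L\omega^{-2}\rfloor,\qquad\theta=L^2\omega^{-2},\qquad\tau\sim L^2\omega^{10\alpha},\qquad\beta=Lm^{-1-\alpha},
\]
where $\tau$ is a multiple of $\theta$. The intervals $(k\theta,(k+1)\theta]$ are called \emph{windows}. Since $T\asymp L^2\omega^{20\alpha}$ and $\beta\asymp\omega^{3\alpha+3}/T$,
\begin{equation}\label{eq:scales}
Lm^{1-\alpha}=\beta m^2\le\beta\theta\le\beta\tau=O(\omega^{-11}),\qquad(\beta\tau)^2+\beta\omega L^2=O\Bigl(\frac{\tau}{\omega T}\Bigr).
\end{equation}

A queue is \emph{slow} if it is nonempty and $R_i\le1+1/m$. A configuration is \emph{regular} if
\begin{itemize}
\item[(R1)] $(R_i-1)X_i\le\ell$ for all $i$;
\item[(R2)] in every arc $I$, the number of clients in queues that are not slow is within $m\ell^3$ of $\rho_c|I|$;
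\item[(R3)] at most $\ell$ queues are slow.
\end{itemize}
The longest queue of a regular configuration has at least $M/(2\ell)$ clients, and hence a speed at most $1+2\ell^2/M$.

A regular configuration with exactly one slow queue $j$ is \emph{settled}. This queue is the \emph{jam}, and the \emph{label} of the configuration is $Y=(j,u)$, where $u=M(R_j-1)\le2\ell$. For other configurations we set $Y=\partial$.

\begin{lemma}\label{lem:static}
We have $Z\ge cL^{1-\alpha}$, and under $\nu$ the configuration is regular w.o.p. The law of $Y$ is within $\tO(\omega^{-1})$ of $\mathrm{uniform}\otimes\gamma$, and the labels with $u>\ell/2$ have negligible mass.

For $y=(j,u)$ with $u\le\ell/2$, let $\nu_y=\nu(\,\cdot\mid Y=y)$. Under $\nu_y$, the queues other than $j$ have density $(1+\tO(\omega^{-1}))\mathbf 1_{\mathcal A}$ with respect to $\pi^{\otimes(L-1)}$, where $\pi^{\otimes(L-1)}(\mathcal A^c)\lesssim\beta m^2$.
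\end{lemma}

\begin{proof}
Consider first the product measure. Since $\log\mu\ge(\mu-1)/r$, (R1) fails at a given queue with probability at most $e^{-\ell/r}$. The expected number of slow queues is $O(Lm^{1-\alpha})=o(1)$, so (R3) holds w.o.p. The variable $X\mathbf 1_{\{\text{not slow}\}}$ has mean $\rho_c-O(m^{2-\alpha})=\rho_c-O(m/L)$ and second moment $O(m^{3-\alpha}+\log m)=O(m^2/L)$. Under (R1) it is at most $m\ell$. Bernstein's inequality therefore gives (R2) w.o.p., even with $m\ell^3/2$ in place of $m\ell^3$.

Let $\mathcal A$ be the event that no queue other than $j$ is slow and that these queues satisfy (R1) and (R2), queue $j$ being counted as slow. Its complement has probability $\tO(\beta m^2)$. On $\mathcal A$, the constraint $\sum_iX_i=N$ forces $X_j=M+O(m\ell^3)$. For $u\le2\ell$, the weight of queue $j$ is then
\[
\frac1G\Bigl(1+\frac uM\Bigr)^{-X_j}\frac{a\,u^{\alpha-1}}{M^\alpha}\,du=\bigl(1+\tO(\omega^{-3})\bigr)\frac{a}{GM^\alpha}\,u^{\alpha-1}e^{-u}du,
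\]
and the configuration is settled if $u\le\ell/2$. This gives the bound on $Z$, the description of $\nu_y$, and the law of $Y$ given that $Y\ne\partial$. Since $\nu\le Z^{-1}\pi^{\otimes L}$, regularity holds w.o.p.\ under $\nu$. Finally, the regular configurations with two or more slow queues have mass at most
\[
Z^{-1}L^2\,\pi(\text{slow})\max_{x\ge M/2\ell}\pi(x)\lesssim Lm^{1-\alpha}.\qedhere
\]
\end{proof}

A trajectory of the ring or of an open line is \emph{smooth} if (R1) holds at all times and, for all $i$ and $s\le t$,
\begin{align}
|D_i(s,t]-(t-s)|&\le\ell\,(1+\sqrt{t-s})&&\text{when }t-s\le3\theta,\label{eq:smoothD}\\
|S_i^\mu(s,t]-\mu(t-s)|&\le\ell\,(1+\sqrt{t-s})&&\text{for all }\mu\in[1,r].\label{eq:smoothS}
\end{align}
For an open line, \eqref{eq:smoothD} is also required of the input.

\begin{lemma}\label{lem:smooth}
Up to time $L^{\alpha+1}$, the open line is smooth w.o.p.\ under $\QQ$. Under $\PP_\nu$, w.o.p., the ring is smooth and regular up to that time, and no two queues remain nonempty together for a time $\omega L^2$.
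\end{lemma}

\begin{proof}
Poisson tail bounds and a union bound over a polynomial grid give \eqref{eq:smoothS}, and also \eqref{eq:smoothD} under $\QQ$. A stationary process with jump rate at most $rL$ visits a set of measure $p$ before time $t$ with probability at most $(1+rLt)p$. This gives (R1) at all times under $\QQ$, and regularity at all times under $\PP_\nu$.

Changing the input rate from $1$ to $\mu\le1+2\ell^2/M$ during $[0,4\theta]$ multiplies $\QQ$ by $\mu^Ae^{-4\theta(\mu-1)}$, where $A$ is the number of arrivals. Under both laws $|A-4\theta|\le\ell\sqrt\theta$ w.o.p., and on this event
\begin{equation}\label{eq:tilt}
\mu^Ae^{-4\theta(\mu-1)}=1+\tO(\omega^{-1}).
\end{equation}
Fix $j$, and restrict $\nu$ to regular configurations in which $j$ is a longest queue. The joint law of $R_j$ and the other queues is at most $Z^{-1}F\otimes\pi^{\otimes(L-1)}$. By \eqref{eq:tilt}, the open line behind $j$ satisfies \eqref{eq:smoothD} on $[0,4\theta]$ outside a negligible event. Then $X_j$ varies by $O(\ell\sqrt\theta)=o(M/\ell)$, so queue $j$ does not empty and the ring agrees with the line. Summing over $j$ and over shifts by multiples of $\theta$ gives \eqref{eq:smoothD} on the ring.

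While queues $i$ and $j$ are both nonempty, $D_i-D_j$ is a random walk with both rates in $[1,r]$, and it cannot move by more than $N$. In each period of length $N^2$, a free walk with these rates does so with probability bounded below. The last assertion follows.
\end{proof}

We say that a statement holds \emph{for typical $\eta$} if it holds uniformly outside a set of negligible $\nu$-measure. By Markov's inequality, an event that is negligible under $\PP_\nu$ is negligible under $\PP_\eta$ for typical $\eta$. For the same reason it is negligible under $\PP_{\nu_y}$, when $y$ is the label of a typical settled $\eta$. In particular, Lemma~\ref{lem:smooth} holds from these initial conditions. Any given negligible set of configurations is also avoided w.o.p.\ up to time $L^{\alpha+1}$. Thus a statement proved for typical configurations can be applied at later times through the Markov property. We do this for a fixed finite number of statements.

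\section{Slow queues and loss of memory}

The speed of a busy period influences the times at which later speeds are drawn. To get around this dependence, we single out a set of clients which is defined without reference to their speeds and which contains the initiator of the current busy period.

Consider queue $i$ of an open line on $[0,3\theta]$, with arrival process $A=D_{i-1}$. A client arriving at time $s\in(0,t]$ is a \emph{survivor at time $t$} if
\[
A[s,s']>S_i^1(s,s']\qquad\text{for all }s'\in[s,t].
\]
Since all speeds are at least $1$, the client that opened a busy period in progress at time $t$ is a survivor. Distinct survivors have distinct positive values of $A[s,t]-S_i^1(s,t]$. On a smooth trajectory, at most $C\ell(1+\sqrt w)$ of them therefore arrived after time $t-w$.

Suppose that, on a smooth trajectory, the queue stays nonempty with speed $1+\varepsilon$ for a time $w\in[1,3\theta]$. By (R1), \eqref{eq:smoothD} and \eqref{eq:smoothS}, we have $0<\ell/\varepsilon+4\ell\sqrt w-\varepsilon w$. Hence
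\begin{equation}\label{eq:duration}
\varepsilon\sqrt w\le C\ell.
\end{equation}
The initiator of a current busy period of speed $1+\varepsilon$ is thus among the $\ell^3/\varepsilon$ most recent survivors.

Call the $k$th most recent survivor at time $t$ an \emph{$\varepsilon$-suspect} if it carries a speed at most $1+\min(\varepsilon,\ell^3/k)$. We have the following two facts.
\begin{itemize}
\item[(S1)] On a smooth trajectory, a busy period of speed at most $1+\varepsilon$, begun after time $0$ and in progress at time $t$, was opened by an $\varepsilon$-suspect.
\item[(S2)] Condition on the initial state, on everything upstream of $i$ and on the clock of $i$. The speeds carried into $i$ are still independent with law $F$. For any time $t$ determined by these data, the expected number of $\varepsilon$-suspects is at most
\[
\sum_{k\ge1}F\bigl(1+\min(\varepsilon,\ell^3/k)\bigr)\lesssim\varepsilon^{\alpha-1}.
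\]
\end{itemize}

A busy period is \emph{long} if it lasts longer than $w_0=m^2\ell^3$. For one already in progress at time $0$, the duration is counted from $0$. By \eqref{eq:duration}, long busy periods are slow on smooth trajectories.

\begin{lemma}\label{lem:long}
Let $\cN$ be the number of long busy periods beginning in $(0,2\theta]$. Let $\cN'$ be the number of queues that are slow at time $\theta$ in a busy period begun after time $0$. For an open line with any initial state, and on the event $\mathcal S$ that it is smooth on $[0,3\theta]$,
\[
\EE[\cN;\mathcal S]\lesssim\beta\theta,\qquad\EE[\cN(\cN-1);\mathcal S]\lesssim(\beta\theta)^2,\qquad\EE[\cN';\mathcal S]\lesssim\beta m^2.
\]
The same bounds hold, without $\mathcal S$, on the ring started from a typical $\eta$. On this ring, the number $\cN_I$ of long busy periods beginning in a union $I\subset(0,\tau]$ of windows satisfies
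\begin{equation}\label{eq:long}
\EE_\eta\cN_I\lesssim\beta|I|,\qquad\EE_\eta[\cN_I(\cN_I-1)]\lesssim(\beta|I|)^2.
\end{equation}
\end{lemma}

\begin{proof}
The bound on $\cN'$ follows from (S1) and (S2) with $\varepsilon=1/m$. A long busy period is in progress at a multiple of $w_0$, so its initiator is a $(1/m)$-suspect at one of $O(\theta/w_0)$ fixed times. Under the conditioning of (S2), the number of such clients at queue $i$ is a sum of independent indicators with mean $\tO(\theta m^{-1-\alpha})$. The corresponding numbers upstream are fixed by the conditioning. This gives both bounds on $\cN$.

From a typical $\eta$, the ring agrees w.o.p.\ on $[0,3\theta]$ with the open line behind its longest queue. To get \eqref{eq:long}, sum over windows and pairs of windows. Equal or adjacent windows are covered by the bound on $\cN(\cN-1)$. For other pairs use the Markov property, noting that $w_0<\theta$.
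\end{proof}

On a smooth trajectory, a busy period that begins after time $0$ and is not long never holds more than $m\ell^3$ clients. Together with (R2) and (R3), this shows that, on a smooth and regular trajectory started from a settled configuration, at all times and for every arc $I$,
\begin{equation}\label{eq:fluid}
\#\{\text{clients of }I\text{ outside long busy periods}\}=\rho_c|I|+O(m\ell^4).
\end{equation}

\begin{lemma}\label{lem:settle}
For typical $\eta$, the configuration $\eta(\tau)$ is settled with probability $1-\tO(\beta\tau)$. If $\eta$ is also settled and $k\theta\le\tau$, then with probability $1-\tO(\beta\tau)$ the jam remains the longest queue throughout $[0,\tau]$ and $Y(\eta(k\theta))=Y(\eta)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:long}, with probability $1-\tO(\beta\tau)$ no long busy period begins in $(0,\tau]$, and no queue that is slow at the time considered began its busy period in the preceding window. All slow queues at that time have then been nonempty since time $0$. At time $\tau$ there is at most one such queue by Lemma~\ref{lem:smooth}, and at least one by regularity. If $\eta$ is settled, the jam is the only possible one, and by \eqref{eq:fluid} it holds $M+O(m\ell^4)$ clients throughout.
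\end{proof}

The next lemma shows that everything except the label is forgotten within one window.

\begin{lemma}\label{lem:couple}
For typical settled $\eta,\eta'$ with the same label, $\|P_\theta(\eta,\cdot)-P_\theta(\eta',\cdot)\|\lesssim\beta\theta$.
\end{lemma}

\begin{proof}
Put the jam at $0$, and run both copies with the same clocks and carried speeds. W.o.p.\ both are smooth and agree up to time $\theta$ with two open lines that have the same input. By \eqref{eq:duration}, the initial busy periods of these lines end by time $t_0=w_0$. Let $t_i$ be the first time from $t_{i-1}$ on at which queue $i$ is empty in both copies. By induction, queues $1,\dots,i$ coincide from time $t_i$ on. It suffices to show that $t_{L-1}<\theta$.

Let $w$ range over the powers of $2$ in $[\ell^5,2m^2)$, and put $\varepsilon_w=\ell^2/\sqrt w$. A \emph{cell} of size $w$ consists of a queue $i$ and an interval $[kw,(k+1)w]\subset[0,\theta]$. Let $t^*$ be the first time in this interval at which
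\[
H(t)=D_{i-1}(t)-S_i^{1+\varepsilon_w}(0,t],
\]
computed in the first copy, attains its minimum over the interval. The cell is \emph{bad} if queue $i$ has an $\varepsilon_w$-suspect at time $t^*$ in one of the two lines. By (S2), applied in the order of the queues, any $k$ given cells of size $w$ at distinct queues are all bad with probability at most $p_w^k$, where $p_w\lesssim w^{(1-\alpha)/2}$.

We claim that a cell of queue $i$ whose interval lies in $[t_{i-1},t_i)$ is bad. On this interval $H$ has the same increments in both copies. Smoothness gives $H((k+1)w)<H(s)$ for all $s\le kw$, because $\varepsilon_w\sqrt w=\ell^2$. Hence $H(t^*)\le H(s)$ for all $s\le t^*$, in both copies. A busy period begun at time $s>0$ with speed at least $1+\varepsilon_w$ would hold at most $H(t^*)-H(s-)\le0$ clients at time $t^*$, so it has ended. But queue $i$ is nonempty at time $t^*$ in one of the copies. Its speed is therefore below $1+\varepsilon_w$, and (S1) proves the claim.

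The probability that some cell of the largest size is bad is $\tO(L\theta m^{-2}m^{1-\alpha})=\tO(\beta\theta)$. We discard this event. Let $J_i=[t_{i-1}\wedge\theta,\,t_i\wedge\theta)$, and let $k_w$ be the number of $i$ with $3w\le|J_i|<6w$. Every $J_i$ is then either shorter than $6\ell^5$ or counted in some $k_w$.

The intervals counted in $k_w$ provide $k_w$ bad cells, increasing in both position and time. As in Hammersley's bound for increasing subsequences~\cite{Ham}, a chain of $k$ such cells exists with probability at most
\[
\binom Lk\binom{\lfloor\theta/w\rfloor}{k}p_w^k\le\Bigl(\frac{e^2L\theta p_w}{wk^2}\Bigr)^k.
\]
So w.o.p.\ $k_w\le\ell+5\sqrt{L\theta p_w/w}$. Since $\alpha>2$, we have $wp_w\lesssim\sqrt w\lesssim m$. Therefore
\[
t_{L-1}\wedge\theta\le w_0+6\ell^5L+\sum_w6wk_w\lesssim m^2+L+\sqrt{L\theta m}\lesssim\theta\omega^{-1/2},
\]
and $t_{L-1}<\theta$ for large $L$.
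\end{proof}

\section{The replacement mechanism}

Let $\widehat Y$ be the process on $\mathbb Z/L\mathbb Z\times(0,\infty)$ whose second coordinate is $U$ and whose first coordinate is redrawn uniformly at each jump. Like $U$, it is redrawn from a fixed law at rate $q_0$.

\begin{proposition}\label{prop:block}
For typical settled $\eta$, the law of $Y(\eta(\tau))$ is within $\tO(\omega^{-1}\tau/T)$ of the law of $\widehat Y(\tau/T)$ started from $Y(\eta)$. Consequently, the laws of the sequences $\bigl(Y(\eta(k\tau))\bigr)$ and $\bigl(\widehat Y(k\tau/T)\bigr)$, for $0\le k\le2\ell T/\tau$, are within $\tO(\omega^{-1})$ of each other.
\end{proposition}

\begin{proof}
The second assertion follows from the first by coupling one step at a time. To prove the first, let $y=Y(\eta)=(0,u)$ with $u\le\ell/2$, and let $\mu=1+u/M$.

A \emph{challenge} is a busy period which begins after time $0$ at a queue $i\ne0$, has a speed $\mu'=1+v/M$ with $v\le2\ell$, and reaches $n$ clients. Its label is $(i,v)$. On a smooth trajectory a challenge is long, since $n>m\ell^3$.

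\emph{Step 1: the rate of challenges.} Under $\QQ$, busy periods of speed in $d\mu'$ begin at queue $i$ at rate $F(d\mu')/G$. By the gambler's ruin formula, each of them reaches $n$ with probability
\[
\frac{\mu'-1}{\mu'^{\,n}-1}=\frac{1+\tO(\omega^{-2})}{n}.
\]
W.o.p.\ it ends or reaches $n$ within a time $\theta$, since $\theta\ge\omega^2n^2$. So the labels of the challenges beginning in $(\theta,2\theta]$ have mean measure
\begin{equation}\label{eq:rate}
\bigl(1+\tO(\omega^{-1})\bigr)\,\frac{\theta a}{GnM^\alpha}\,v^{\alpha-1}dv=\bigl(1+\tO(\omega^{-1})\bigr)\,\frac{\theta}{T}\,\frac Mn\,\frac{v^{\alpha-1}dv}{L}
\end{equation}
at each $i\neq0$. By Lemma~\ref{lem:long}, the initial states outside $\mathcal A$ contribute a total mass $\tO(\beta m^2\cdot\beta\theta)$ to it. Lemma~\ref{lem:static} and \eqref{eq:tilt} then show that \eqref{eq:rate} also holds for the ring started from $\nu_y$, up to a measure of total mass $\tO((\beta\theta)^2)$.

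Now start from $\eta$, and let $1\le k<\tau/\theta$. By Lemma~\ref{lem:settle}, the label at time $(k-1)\theta$ is $y$ with probability $1-\tO(\beta\tau)$. Lemma~\ref{lem:couple} then gives $\|P_{k\theta}(\eta,\cdot)-\nu_yP_\theta\|\lesssim\beta\tau$. Both laws are carried w.o.p.\ by configurations from which the expected number of challenges in the next window is $\tO(\beta\theta)$. Hence \eqref{eq:rate} holds under $\PP_\eta$ for each window in $(\theta,\tau]$, up to a mass $\tO(\beta\tau\cdot\beta\theta)$. These errors add up to $\tO((\beta\tau)^2)$.

\emph{Step 2: the outcome of a challenge.} Let $t_1$ be the stopping time at which a challenge reaches $n$. Put $m_1=m\ell^5$ and
\[
W(t)=n+S_0^\mu(t_1,t]-S_i^{\mu'}(t_1,t].
\]
The challenge is a \emph{win} if $W$ exceeds $M+m_1$ before falling to $m_1$. It is a \emph{loss} if $W$ falls below $-m_1$ before reaching $M-m_1$. Otherwise it is \emph{undecided}.

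With $z=\mu'/\mu$, a walk with these rates started at $x$ reaches $x'$ before $0$ with probability $(z^x-1)/(z^{x'}-1)$. For $x=n+O(m_1)$ and $x'=M+O(m_1)$, this equals
\[
\bigl(1+\tO(\omega^{-1})\bigr)\,\frac nM\,K(u,v).
\]
Given the past at time $t_1$, the probability of a win and the probability of avoiding a loss are both of this form.

Combine this with Step 1 and \eqref{eq:scales}. We use that $q(u)\lesssim1$ and that the rate \eqref{eq:K} of jumps to $v>2\ell$ is negligible. The labels of the wins beginning in $(\theta,\tau]$ have mean measure
\begin{equation}\label{eq:wins}
\frac\tau T\;\mathrm{uniform}\otimes K(u,v)v^{\alpha-1}dv,
\end{equation}
up to a mass $\tO(\omega^{-1}\tau/T)$. The expected number of undecided challenges beginning in $(\theta,\tau]$ is $\tO(\omega^{-1}\tau/T)$.

\emph{Step 3: the label at time $\tau$.} Let $\mathcal B$ be the event that the conclusions of Lemma~\ref{lem:smooth} hold and that
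\begin{itemize}
\item at most one long busy period begins in $(0,\tau]$, and none begins in $(0,\theta]$ or $(\tau-2\omega L^2,\tau]$;
\item no queue that is slow at time $\tau$ began its busy period in the last window;
\item no challenge beginning in $(\theta,\tau]$ is undecided.
\end{itemize}
By Lemma~\ref{lem:long}, Step 2 and \eqref{eq:scales}, we have $\PP_\eta(\mathcal B^c)\lesssim\omega^{-1}\tau/T$.

Work on $\mathcal B$. By \eqref{eq:fluid}, the long busy periods together hold $M+O(m\ell^4)$ clients at all times. If no new one begins, the jam persists. If one begins, then either it or the jam ends before time $\tau$, by Lemma~\ref{lem:smooth}, and the other persists until $\tau$. In all cases $\eta(\tau)$ is settled.

If the new busy period is not a challenge, it stays below $n$ or, by (R1), below $M/2$. The jam is then the one that persists. If it is a challenge at queue $i$, then from time $t_1$ until one of the two ends, the number of clients in the arc $\{1,\dots,i\}$ has the same increments as $W$. By \eqref{eq:fluid},
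\[
X_i=W+O(m\ell^4),\qquad X_0=M-W+O(m\ell^4).
\]
So the jam empties first after a win, and the challenger empties first after a loss.

Thus, on $\mathcal B$, the label at time $\tau$ is that of the win if there is one, and is $y$ otherwise. By \eqref{eq:long}, the number $V$ of wins satisfies
\[
\EE_\eta[V;\mathcal B^c]\le\PP_\eta(\mathcal B^c)+\EE_\eta[V(V-1)]\lesssim\omega^{-1}\tau/T.
\]
Away from $y$, the law of $Y(\eta(\tau))$ is therefore \eqref{eq:wins} up to $\tO(\omega^{-1}\tau/T)$. The same holds for $\widehat Y(\tau/T)$, with an error $\tO((\tau/T)^2)$.
\end{proof}

\section{Relaxation and diffusion constant}\label{sec:relax}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Start from a typical $\eta$, and let $3\tau\le t\le\ell T$. Let $k$ be the largest integer with $(k+1)\tau+\theta\le t$. By Lemma~\ref{lem:settle} and Proposition~\ref{prop:block}, the law of the label at time $(k+1)\tau$ is within $e^{-q_0k\tau/T}+\tO(\omega^{-1})$ of $\mathrm{uniform}\otimes\gamma$. By Lemma~\ref{lem:static}, we can couple the ring at that time with a stationary copy so that, outside an event of that probability, both are settled with the same label. Lemma~\ref{lem:couple} then gives
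\begin{equation}\label{eq:mix}
\|P_t(\eta,\cdot)-\nu\|\le e^{-q_0t/T}+\tO(\omega^{-1}).
\end{equation}
Let $\Omega_L$ be the complement of the negligible sets excluded here and in Proposition~\ref{prop:block}.

For the lower bound, the settled configurations with $u\le1/\ell$ have measure at least $c\ell^{-\alpha}$, by the proof of Lemma~\ref{lem:static}. So $\Omega_L$ contains one of them. By Proposition~\ref{prop:block}, its label is unchanged at the first multiple of $\tau$ after $sT$ with probability $e^{-q(u)s}+o(1)=e^{-q_0s}+o(1)$. Any given label has $\nu$-measure zero, and the distance to $\nu$ decreases with time.
\end{proof}

The limit defining $\Delta$ is taken at fixed $L$, so we must also control the configurations that were discarded. A crude Poincar\'e inequality is enough. We prove it for general $F$ by canonical paths~\cite{DS}.

Let $\cL$ be the generator. For a configuration $\xi$ with $N-1$ clients, let $\xi+e_i$ be obtained by adding a client to queue $i$, whose dummy speed is adopted if it was empty. Since $\mu\,\pi(x+1,d\mu)=\pi(x,d\mu)$,
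\begin{equation}\label{eq:form}
\langle\psi,-\cL\varphi\rangle_\nu=\frac1Z\int\pi^{\otimes L}(d\xi)\sum_i\psi(\xi+e_i)\bigl[\varphi(\xi+e_i)-\varphi(\xi+e_{i+1})\bigr].
\end{equation}
In particular, the Dirichlet form is
\[
\cE(\varphi)=\frac1{2Z}\int\pi^{\otimes L}(d\xi)\sum_i\bigl[\varphi(\xi+e_i)-\varphi(\xi+e_{i+1})\bigr]^2.
\]

\begin{lemma}\label{lem:gap}
Let $F$ be as in Section~\ref{sec:model} and $\rho>\rho_c$. For $0<\varepsilon\le r-1$, put $\kappa=F(1+\varepsilon)(1+\varepsilon)^{-N}$. Then, for large $L$ and all $\varphi\in L^2(\nu)$,
\[
\Var_\nu\varphi\le CL^5\kappa^{-7}\,\cE(\varphi).
\]
Hence $P_t$ contracts centered functions in $L^2(\nu)$ at exponential rate $\kappa^7/(CL^5)$.
\end{lemma}

\begin{proof}
First freeze all queues except $i$ and $i+1$. Let these two hold $p\ge1$ clients, with speeds $\mu$ and $\mu'$. Write $\varphi_x$ for the value of $\varphi$ when the first holds $x$ clients, and put
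\[
w_x=\mu^{-x}\mu'^{-(p-x)},\qquad\mathcal D(\mu,\mu')=\sum_{x<p}\mu^{-x}\mu'^{-(p-1-x)}(\varphi_{x+1}-\varphi_x)^2.
\]
As $w_x$ is monotone in $x$, the Cauchy--Schwarz inequality gives
\[
\min(w_x,w_{x'})\,(\varphi_x-\varphi_{x'})^2\le p\,\mathcal D(\mu,\mu').
\]
The end values $\varphi_p=A(\mu)$ and $\varphi_0=B(\mu')$ each depend on one speed only.

Let $s,s'$ be independent, with law $F$ conditioned on $[1,1+\varepsilon]$. If $\mu\le\mu'$, go from $\varphi_x$ to $B(s')$ through $A(\mu)$. Otherwise go through $B(\mu')$ and $A(s)$. This gives
\[
w_x\bigl(\varphi_x-B(s')\bigr)^2\le3p\,(1+\varepsilon)^N\bigl[\mathcal D(\mu,\mu')+\mathcal D(\mu,s')+\mathcal D(s,\mu')+\mathcal D(s,s')\bigr].
\]
Sum over $x$ and integrate. The mean conditional variance of $\varphi$, given the queues other than $i$ and $i+1$, is then at most $V_0=CN^2\kappa^{-2}\cE(\varphi)$.

Let $\bar\varphi$ be the conditional expectation of $\varphi$ given the lengths. The speeds are independent given the lengths, so the Efron--Stein inequality gives $\nu((\varphi-\bar\varphi)^2)\le LV_0$. By Jensen's inequality, the mean conditional variances of $\bar\varphi$ on adjacent pairs are also at most $V_0$. Since $\pi(x)\ge\kappa/G$ for $x\le N$, it follows that
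\[
\sum_{z,z'}\ \prod_{k\ne i,i+1}\pi(z_k)\,\bigl(\bar\varphi(z)-\bar\varphi(z')\bigr)^2\le2Z(G/\kappa)^4V_0,
\]
where $z,z'$ range over length vectors that agree outside $\{i,i+1\}$.

Given two length vectors $x,x'$, choose a starting queue from which all partial sums of $x-x'$ around the ring are nonnegative. Go around the ring, leaving $x'_i$ clients at queue $i$ and pushing the surplus to the next queue. This joins $x$ to $x'$ in at most $L$ moves on adjacent pairs.

Fix the starting queue and a move $(z,z')$ on $\{i,i+1\}$. Each other coordinate of $z$ is a specified coordinate of $x$ or of $x'$. So the pairs $(x,x')$ using this move have total product weight at most $\prod_{k\ne i,i+1}\pi(z_k)$. The Cauchy--Schwarz inequality along the paths now yields $\Var_\nu\bar\varphi\le L^3Z^{-1}(G/\kappa)^4V_0$. Finally, Markov's inequality for the total length of $L-1$ queues gives $Z\ge(1-\rho_cL/N)\,\kappa/G$.
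\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Lemma~\ref{lem:static} and Proposition~\ref{prop:block}. Lemma~\ref{lem:settle} covers the time between the last multiple of $\tau$ and $sT$.

For (ii), Proposition~\ref{prop:block} shows that, with probability $1-o(1)$, the label $(j,u)$ is unchanged at the first multiple of $\tau$ after $t$. As $F$ has no atom, the initial jam has then persisted. So $D_0(t)=S_j^{1+u/M}(0,t]+O(N)$, and both $\sqrt t$ and $N$ are $o(t/M)$.

For (iii), let $I_k=D_0(k\tau,(k+1)\tau]-\tau$, so that
\[
\tau\Delta=\Var I_0+2\sum_{k\ge1}\Cov(I_0,I_k).
\]

We first dispose of large $k$. By \eqref{eq:mix}, there is a constant $s_0$ such that any two configurations of $\Omega_L$ can be coupled within time $s_0T$ with probability at least $1/2$. Repeating this $\lfloor\ell/s_0\rfloor$ times shows that $\|P_{\ell T}(\eta,\cdot)-\nu\|$ is negligible for typical $\eta$. The function $f(\eta)=\EE_\eta I_0-\EE_\nu I_0$ is bounded by $r\tau$, so $\|P_{\ell T}f\|_{L^2(\nu)}$ is negligible. By Lemma~\ref{lem:gap} with $\varepsilon=1/N$, this norm then decays exponentially at a rate at least $L^{-C}$. Since $|\Cov(I_0,I_k)|\le\|I_0\|_2\,\|P_{(k-1)\tau}f\|_2$, the terms with $(k-1)\tau\ge\ell T$ have a negligible sum.

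For the other terms, let $u_k$ be the second coordinate of $Y(\eta(k\tau))$, with $u_k=0$ if this label is $\partial$. With probability $1-\tO(\beta\tau)$, the initial configuration is settled and its jam persists until $\tau$. Then \eqref{eq:smoothS} gives
\[
|I_0-\tau u_0/M|\le N+2\ell\sqrt\tau\lesssim\omega^{-1}\tau/M.
\]
On any smooth trajectory, $|I_0|\lesssim(\tau/\theta)\sqrt\theta\lesssim\omega\tau/M$. By \eqref{eq:scales}, it follows that $\|I_0-\tau u_0/M\|_2\lesssim\omega^{-1}\tau/M$. Since $u_k\le2\ell$, Lemma~\ref{lem:static} and Proposition~\ref{prop:block} give
\[
\Cov(I_0,I_k)=(\tau/M)^2\bigl[\mathcal C(k\tau/T)+\tO(\omega^{-1})\bigr],\qquad0\le k\le\ell T/\tau+1.
\]
Summing over these $k$, we obtain
\[
\frac{M^2}{T}\,\Delta=\frac\tau T\Bigl[\mathcal C(0)+2\sum_{1\le k\le\ell T/\tau+1}\mathcal C(k\tau/T)\Bigr]+\tO(\omega^{-1})\longrightarrow\sigma_\alpha^2.\qedhere
\]
\end{proof}

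\section{General speed distributions}

We now prove Theorem~\ref{thm:general}. Let $g=R_0\mathbf 1_{\{X_0>0\}}$. Then $D_0(t)-\int_0^tg\,ds$ is a martingale with variance at most $rt$. Lemma~\ref{lem:gap} therefore gives $\Delta\le CL^5\kappa^{-7}$. So $\limsup L^{-1}\log\Delta\le7\rho\varepsilon$ for every small $\varepsilon>0$, which is the first assertion.

\paragraph{A lower bound.}
Let $\psi$ solve $-\cL\psi=g-\nu(g)$, which is possible by Lemma~\ref{lem:gap}. The asymptotic variance of $\int_0^tg\,ds$ is $2\cE(\psi)$, so $\sqrt\Delta\ge\sqrt{2\cE(\psi)}-\sqrt r$.

In \eqref{eq:form} the brackets sum to zero, so the first factor may be centered at its value for $i=0$. Two applications of the Cauchy--Schwarz inequality then give a sector condition, of the kind used in~\cite{Landim}:
\[
|\Cov_\nu(g,\varphi)|=|\langle\varphi,-\cL\psi\rangle_\nu|\le2L\sqrt{\cE(\varphi)\,\cE(\psi)}.
\]

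Let $B$ be a set of speeds, and let $\varphi$ be the indicator that some nonempty queue has its speed in $B$. Then $\cE(\varphi)$ is the stationary rate of upward jumps of $\varphi$, which is at most $rLF(B)$. Write $p_N$ for the mean of $\varphi$ on the ring with $N$ clients. The identity $\mu\,\pi(x+1,d\mu)=\pi(x,d\mu)$ gives
\[
\nu(g\varphi)\le\nu(g)\bigl(p_{N-1}+F(B)\bigr).
\]
As $\nu(g)\ge1/L$, we conclude that
\begin{equation}\label{eq:lower}
\sqrt\Delta\ \ge\ \frac{p_N-p_{N-1}-F(B)}{L^2\sqrt{2rL\,F(B)}}-\sqrt r.
\end{equation}
It remains to make $F(B)$ very small while $p_N$ crosses from $0$ to $1$ near a prescribed density.

\paragraph{The example.}
Let $(x_k)$ be a positive sequence having every positive number as a limit point. Put $\varepsilon_k=1/k!$ and $f_1=1$. For $k\ge2$, define
\[
h_k=\varepsilon_{k-1}L_k,\qquad f_k=e^{-x_kh_k},
\]
where $L_k\ge k!$ is chosen so large that
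\[
f_k\le\varepsilon_k^3f_{k-1}\qquad\text{and}\qquad|\log f_{k-1}|+\log L_k+b_{L_k}\le h_k/k.
\]
This is possible because $b_L=o(L)$. Let $F$ give to the speed $e^{\varepsilon_k}$ a probability proportional to $f_k$. It satisfies the assumptions of Section~\ref{sec:model} with $r=e$.

Given $\rho>\rho_c$, pass to a subsequence along which $x_k\to x=\rho-\rho_c$. Write $L=L_k$, $h=h_k$ and $B=[1,e^{\varepsilon_k}]$. Both $F(B)$ and $L\,\pi(X>0,R\in B)$ are $e^{-(x+o(1))h}$. Fix $0<\delta<x/3$, and let $N_\pm=\lfloor(\rho\pm3\delta)L\rfloor$.

Take first $N=N_-$. By the law of large numbers, with probability $1-o(1)$ under the product measure, the first $L-1$ queues leave between $0$ and $(x-2\delta)L$ clients for the last one. Giving that queue the speed $e^{\varepsilon_{k-1}}$, we get $Z\ge e^{-(x-2\delta+o(1))h}$. Hence $p_{N_-}\to0$.

Take now $N=N_+$. Giving the last queue the speed $e^{\varepsilon_k}$, we get
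\[
Z\ge cf_ke^{-\varepsilon_kN}=e^{-(x+o(1))h}.
\]
Choose $\vartheta<1$ with $\vartheta(x+3\delta)>x$. If $R\notin B$, then $e^{\vartheta\varepsilon_{k-1}X}\le R^{\vartheta X}$. Moreover $\pi(XR^{\vartheta X})<\infty$, since $\int(\mu-1)^{-2}F(d\mu)<\infty$. By dominated convergence,
\[
\pi\bigl(e^{\vartheta\varepsilon_{k-1}X};\ X=0\text{ or }R\notin B\bigr)\le1+\vartheta\varepsilon_{k-1}\bigl(\rho_c+o(1)\bigr).
\]
Chernoff's bound then gives
\[
1-p_{N_+}\le Z^{-1}e^{-\vartheta(x+3\delta+o(1))h}\longrightarrow0.
\]

So some $N\in(N_-,N_+]$ satisfies $p_N-p_{N-1}\ge c/L$. For this $N$, \eqref{eq:lower} gives $\Delta\ge e^{(x+o(1))h}$, which exceeds $e^{b_L}$ for large $k$. Letting $\delta$ tend to $0$ slowly along the subsequence completes the proof.\qed

\section{Perspectives}

In the condensed phase, the speed of the jam is a slow variable which the product form alone does not describe. For the distributions \eqref{eq:F}, it evolves by the rule \eqref{eq:K} on the time scale $L^\alpha$. This makes the diffusion constant diverge throughout the condensation range $\alpha>2$. For $\alpha=3$, the value simulated in~\cite{FL}, it grows linearly with the size of the ring. For general speed distributions, the subexponential bound of Theorem~\ref{thm:general} cannot be improved.

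The upper bound in Theorem~\ref{thm:mix} is proved only for initial states in $\Omega_L$. We expect it to hold for all initial states, but this requires a control of the formation of the first jam, which is not attempted here. It would also be natural to let the speed of a queue evolve during its busy period, as in~\cite{FLS}, and to ask how fast this evolution must be to keep the diffusion constant bounded.

\begin{thebibliography}{99}
\bibitem{DEM} B. Derrida, M. R. Evans and D. Mukamel. Exact diffusion constant for one-dimensional asymmetric exclusion models. \emph{J. Phys. A} 26 (1993).
\bibitem{FL} C. Furtlehner and J.-M. Lasgouttes. A queueing theory approach for a multi-speed exclusion process. arXiv:1109.1756.
\bibitem{FLS} C. Furtlehner, J.-M. Lasgouttes and M. Samsonov. One-dimensional particle processes with acceleration/braking asymmetry. \emph{J. Stat. Phys.} 147 (2012). arXiv:1109.1761.
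\bibitem{Kelly} F. P. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.
\bibitem{GSS} S. Grosskinsky, G. M. Sch\"utz and H. Spohn. Condensation in the zero range process: stationary and dynamical properties. \emph{J. Stat. Phys.} 113 (2003).
\bibitem{AL} I. Armend\'ariz and M. Loulakis. Thermodynamic limit for the invariant measures in supercritical zero range processes. \emph{Probab. Theory Related Fields} 145 (2009).
\bibitem{GL} C. Godr\`eche and J.-M. Luck. Dynamics of the condensate in zero-range processes. \emph{J. Phys. A} 38 (2005). arXiv:cond-mat/0505640.
\bibitem{GBM} S. Gupta, M. Barma and S. N. Majumdar. Finite-size effects on the dynamics of the zero-range process. \emph{Phys. Rev. E} 76 (2007). arXiv:0710.0755.
\bibitem{BL} J. Beltr\'an and C. Landim. Metastability of reversible condensed zero range processes on a finite set. \emph{Probab. Theory Related Fields} 152 (2012).
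\bibitem{Landim} C. Landim. Metastability for a non-reversible dynamics: the evolution of the condensate in totally asymmetric zero range processes. \emph{Comm. Math. Phys.} 330 (2014). arXiv:1204.5987.
\bibitem{Seo} I. Seo. Condensation of non-reversible zero-range processes. \emph{Comm. Math. Phys.} 366 (2019). arXiv:1801.05934.
\bibitem{AGL} I. Armend\'ariz, S. Grosskinsky and M. Loulakis. Metastability in a condensing zero-range process in the thermodynamic limit. \emph{Probab. Theory Related Fields} 169 (2017). arXiv:1507.03797.
\bibitem{Ham} J. M. Hammersley. A few seedlings of research. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1972.
\bibitem{DS} P. Diaconis and D. Stroock. Geometric bounds for eigenvalues of Markov chains. \emph{Ann. Appl. Probab.} 1 (1991).
\end{thebibliography}

\end{document}
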